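# Which forecasts and parameters of a finite-valued stationary and ergodic time series can be estimated consistently?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a bounded target, i.e., of a quantity which may depend on the unknown distribution and on the infinite past, from one stationary and ergodic time series. Either the series is finite-valued, or it is real-valued and each estimate reads finitely many binary digits. A weakly universally consistent estimate exists if and only if the second moment of the target and its integrals over observable events are functions of the first Baire class on the set of all stationary distributions. A strongly consistent estimate exists on a given class of distributions if and only if the target is both a countable supremum of upper semicontinuous targets and a countable infimum of lower semicontinuous ones. Consequently the value of an optimal stopping problem with infinite horizon and uniformly bounded, nonnegative, lower semicontinuous payoffs can be estimated almost surely. For finite alphabets we obtain exact conditions for the existence of consistent tests, and we show that a class of processes can be estimated in Ornstein's distance exactly when it is separable in this distance. The best linear forecast has no weakly universally consistent estimate, even for binary series.

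*AMS classification:* Primary 62G05; secondary 60G10, 62M20.

*Key words and phrases:* Baire class, ergodic decomposition, minimax theorem, static forecasting, strong consistency, weak consistency.

## 1 Introduction

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary and ergodic time series with unknown distribution $P$, and write $Z_k^l=(Z_k,\dots,Z_l)$. Suppose that a $[0,1]$-valued random variable $m_P$ is specified for every $P$. An estimate $m_n$ may use $Z_{-n}^{-1}$ and, if $Z_t=(X_t,Y_t)$, the side information $X_0$. We ask when it is possible to achieve

$$\mathbf E_P\{|m_n-m_P|^2\}\to0\quad(n\to\infty)\tag{1}$$

for every $P$ (weak universal consistency), and when it is possible to achieve

$$m_n\to m_P\quad P\text{-a.s.}\tag{2}$$

for every $P$ (strong universal consistency). Static forecasting is the case $m_P=\mathbf E_P\{Y_0|X_{-\infty}^0,Y_{-\infty}^{-1}\}$. A constant $m_P$ is a parameter, and a parameter with values in $\{0,1\}$ describes a testing problem.

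Both questions have been answered for many individual targets. Ornstein (1978), Algoet (1992) and Morvai, Yakowitz and Györfi (1996) obtained (2) in static forecasting. Jones, Kohler and Walk (2011) obtained (1) for square integrable responses by combining experts and averaging over sample sizes. Ornstein and Weiss (1990) estimated B-processes in the $\bar d$-distance. Negative results for targets which look quite similar are due to Györfi, Morvai and Yakowitz (1998), Nobel (1999) and Ornstein and Weiss (2007), among others. Each of these results has its own construction.

General conditions for independent data were given by Le Cam and Schwartz (1960) and Dembo and Peres (1994). For ergodic data, the closest earlier work is Kieffer (1979), who proved that convex upper semicontinuous parameters can be estimated in the mean. Nobel (2006) gave sufficient conditions for the existence of consistent tests. Ryabko (2012) characterized the hypotheses which can be tested consistently against their complement at a prescribed level; see Chapter 5 of Ryabko (2019) for the remaining questions. Yao (2026) showed that weak and strong testability differ. We know of no published condition which is necessary and sufficient for (1) or for (2).

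We give such conditions here. They hold for all estimates if the alphabet is finite, and for estimates which read finitely many digits if the data are real. Although only ergodic distributions occur in (1) and (2), the conditions are formulated on the compact set of all stationary distributions. Weak universal consistency is equivalent to a Baire class condition on this set (Theorem 1). For strong consistency, semicontinuity of the target is sufficient, and approximability from both sides by countably many semicontinuous targets is necessary and sufficient (Theorem 2). Theorem 3 gives simpler forms for parameters and, for bounded parameters, strengthens Kieffer's theorem to almost sure convergence. Strong consistency in static forecasting with bounded response and the estimability of B-processes in $\bar d$ are special cases. Our results concern existence, and we make no claim about rates or computational cost.

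The proofs modify the two devices of Jones, Kohler and Walk (2011). Their experts are weighted by past errors, but for a general target no errors can be observed. Instead we require the estimate to be close to each expert under those distributions for which this expert is known to be good. The minimax theorem shows that this is possible. The argument is a nonlinear relative of Mokobodzki's theorem on affine functions of the first Baire class (cf. Lukeš et al. (2010), Chapter 4, and Odell and Rosenthal (1975)). Averaging over sample sizes then serves to turn convergence of conditional means into almost sure convergence, by a martingale argument as in Komlós (1967) and Morvai, Yakowitz and Györfi (1996).

Section 2 describes the estimates. Section 3 contains the theorems and their applications, and Section 4 the proofs of the theorems.

## 2 Definition of the estimates

Let $A$ be a finite set or $A=\{0,1\}^{\mathbb N}$. In the first case we regard $Z_t$ as a single digit, and in the second case its coordinates are its digits. An $\mathbb R^{d+1}$-valued observation is brought into the second form by mapping each component homeomorphically onto $(0,1)$ and interlacing the binary expansions.

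The $Z_t$ are the coordinates of the compact metrizable space $\Omega=A^{\mathbb Z}$, and $T$ is the left shift. A real function on $\Omega$ is *simple* if it depends on finitely many digits. The set $\mathcal S$ of stationary distributions carries the weak topology, which is generated by the expectations of simple functions. It is compact, convex and metrizable. The ergodic distributions form a Borel subset $\mathcal E$. We write $\|\cdot\|_P$ for the norm of $L_2(P)$.

We use the ergodic decomposition in the following form (cf., e.g., Gray (2009)). There is a Borel map $\omega\mapsto P_\omega\in\mathcal E$, depending only on $Z_{-\infty}^{-1}$, such that $P_\omega=P$ holds $P$-a.s. for every $P\in\mathcal E$. For $P\in\mathcal S$, the distribution $W_P$ of $P_\omega$ is the unique probability measure on $\mathcal E$ with $P=\int Q\,W_P(dQ)$.

A *closed model* is a nonempty closed convex set $\mathcal K\subseteq\mathcal S$ with $W_P(\mathcal K)=1$ for all $P\in\mathcal K$. Universal consistency corresponds to $\mathcal K=\mathcal S$.

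The available data are described by finite algebras $\mathcal O_1\subseteq\mathcal O_2\subseteq\dots$, each generated by finitely many simple functions. We assume that the first $n$ digits of each of $Z_{-n},\dots,Z_{-1}$ are $\mathcal O_n$-measurable. Digits of $X_0$, or of future observations, may be included. Sets in $\bigcup_n\mathcal O_n$ are called *observable*, and $\mathcal O$ is the $\sigma$-algebra they generate.

A *rule* is a $[0,1]$-valued function which is $\mathcal O_n$-measurable for some $n$. An *estimate* is a sequence of rules $m_n$ such that $m_n$ is $\mathcal O_n$-measurable. Any sequence of rules becomes an estimate with the same limit behaviour if its terms are delayed and repeated sufficiently often. It therefore suffices to construct sequences of rules.

A *target* is an $\mathcal O$-measurable function $m:\Omega\to[0,1]$. By martingale convergence, it can be approximated by rules in $L_2(Q)$ for every probability measure $Q$.

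Nothing is lost in (1) by replacing the family $(m_P)_{P\in\mathcal K\cap\mathcal E}$ by one target. Indeed, (1) forces each $m_P$ to have an $\mathcal O$-measurable version, and it forces $P\mapsto\|g-m_P\|_P$ to be Borel for every rule $g$. Suppose that these two properties hold. Enumerate the rational-valued rules as $e_1,e_2,\dots$, and let $j(k,P)$ be the least $j$ with $\|e_j-m_P\|_P\le2^{-k}$. Put

$$m(\omega)=\limsup_{k\to\infty}e_{j(k,P_\omega)}(\omega)\tag{3}$$

if $P_\omega\in\mathcal K$, and $m(\omega)=0$ otherwise. Then $m$ is a target, and $m=m_P$ holds $P$-a.s. for every $P\in\mathcal K\cap\mathcal E$.

Our first estimate combines experts. An *expert* for $m$ is a triple $(f,C,s)$, consisting of a simple function $f:\Omega\to[0,1]$, a closed set $C\subseteq\mathcal S$ and a number $s$, such that

$$\|f-m\|_P^2\le s\quad\text{for all }P\in C.$$

Given experts $(f_i,C_i,s_i)$, $i\in\mathbb N$, choose rules $\bar m_n$ with

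$$\|\bar m_n-f_i\|_P^2\le s_i+\frac1n\quad\text{for all }P\in C_i\text{ and }i\le n.\tag{4}$$

The second estimate is defined for the following targets.

**Definition 1.** *A target $h$ is **upper (lower) semicontinuous** on $\mathcal K$ if $P\mapsto\mathbf E_P\{1_Bh\}$ is upper (lower) semicontinuous on $\mathcal K$ for every observable set $B$.*

This concerns the dependence on $P$, and $h$ need not be semicontinuous as a function on $\Omega$.

Let $h$ be upper semicontinuous on $\mathcal K$. For each observable $B$ fix continuous functions $a_{B,k}$ on $\mathcal K$ which decrease to $\mathbf E_P\{1_Bh\}$ as $k\to\infty$. Start with $\mathcal B_0=\{\emptyset,\Omega\}$ and $n_0=0$. For $k=1,2,\dots$ choose a rule $g_k$ such that, for all $P\in\mathcal K$,

$$\mathbf E_P\{1_Bh\}-2^{-k}\le\mathbf E_P\{1_Bg_k\}\le a_{B,k}(P)+2^{-k}\qquad(B\in\mathcal B_{k-1})\tag{5}$$

and, if $k\ge2$,

$$\mathbf E_P\{1_Bg_k\}\le\mathbf E_P\{1_Bg_{k-1}\}+3\cdot2^{-k}\qquad(B\in\mathcal B_{k-2}).\tag{6}$$

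Then put $\mathcal B_k=\mathcal O_{n_k}$, where $n_k>n_{k-1}$ is so large that $g_k$ is $\mathcal B_k$-measurable. The estimate of $h$ is the average

$$\hat h_n=\frac1n\sum_{k=1}^ng_k.\tag{7}$$

The existence of the rules in (4), (5) and (6) is proved in Section 4.

## 3 Main Results

A real function on a compact metric space is of the *first Baire class* if it is a pointwise limit of a sequence of continuous functions. This holds if and only if the preimage of every open set is a countable union of closed sets. The restriction of such a function to a nonempty closed set has a point of continuity (cf., e.g., Kechris (1995), Section 24).

**Definition 2.** *The **local risk** of a target $m$ on $\mathcal K$ is*

$$r(m)=\sup_C\ \inf_{U,f}\ \sup_{P\in C\cap U}\|f-m\|_P^2.$$

*Here $C$ ranges over the nonempty closed subsets of $\mathcal K$, $U$ over the open sets which meet $C$, and $f$ over the simple functions with values in $[0,1]$.*

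**Theorem 1.** *Let $\mathcal K$ be a closed model and let $m$ be a target. The following are equivalent.*

*(a) There is an estimate with $\|m_n-m\|_P\to0$ for all $P\in\mathcal K\cap\mathcal E$.*

*(b) The functions $P\mapsto\mathbf E_P\{m^2\}$ and $P\mapsto\mathbf E_P\{1_Bm\}$, $B$ observable, are of the first Baire class on $\mathcal K$.*

*(c) $r(m)=0$.*

*Whether or not these conditions hold, some estimate satisfies $\limsup_n\|m_n-m\|_P^2\le4r(m)$ for all $P\in\mathcal K$, and every estimate satisfies*

$$\sup_{P\in\mathcal K\cap\mathcal E}\ \limsup_{n\to\infty}\|m_n-m\|_P^2\ge\frac{r(m)}9.$$

Condition (c) does not involve the algebras $\mathcal O_n$. Hence a function of the past which has a weakly universally consistent estimate using future observations also has one using the past alone.

For strong consistency the class of distributions may be arbitrary.

**Theorem 2.** *Let $\mathcal K$ be a closed model.*

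*(a) If $h$ is an upper semicontinuous target on $\mathcal K$, then (7) satisfies $\hat h_n\to h$ $P$-a.s. for all $P\in\mathcal K$. By passing to $1-h$, lower semicontinuous targets also have strongly consistent estimates on $\mathcal K$.*

*(b) Let $\mathcal C\subseteq\mathcal K$, and let $m_P$, $P\in\mathcal C$, be $[0,1]$-valued random variables. An estimate satisfying (2) for all $P\in\mathcal C$ exists if and only if there are upper semicontinuous targets $h_k$ and lower semicontinuous targets $h_k'$ on $\mathcal K$ such that*

$$\sup_{k\in\mathbb N}h_k=m_P=\inf_{k\in\mathbb N}h_k'\quad P\text{-a.s. for all }P\in\mathcal C.$$

For parameters, both criteria can be expressed by functions on $\mathcal K$ alone.

**Theorem 3.** *Let $\mathcal K$ be a closed model, let $\mathcal C\subseteq\mathcal K\cap\mathcal E$ and let $J:\mathcal C\to[0,1]$.*

*(a) Assume $\mathcal C=\mathcal K\cap\mathcal E$. Then $J$ has a weakly consistent estimate on $\mathcal C$ if and only if $J$ is Borel and*

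$$P\mapsto\int J\,dW_P\qquad\text{and}\qquad P\mapsto\int J^2\,dW_P$$

*are of the first Baire class on $\mathcal K$.*

*(b) Every convex upper semicontinuous function $\mathcal K\to[0,1]$, and every concave lower semicontinuous one, has a strongly consistent estimate on $\mathcal K\cap\mathcal E$.*

*(c) $J$ has a strongly consistent estimate on $\mathcal C$ if and only if there are convex upper semicontinuous $u_k:\mathcal K\to[0,1]$ and concave lower semicontinuous $v_k:\mathcal K\to[0,1]$ with*

$$\sup_{k\in\mathbb N}u_k=J=\inf_{k\in\mathbb N}v_k\quad\text{on }\mathcal C.$$

*In this case $u_k$ and $v_k$ can be chosen affine.*

We first apply Theorem 2 to optimal stopping. Kohler and Walk (2013) constructed stopping rules whose expected gain converges to the optimum when the horizon is finite. We estimate the conditional value almost surely, with neither a finite horizon nor discounting.

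**Corollary 1.** *Let $f_t:(\mathbb R^{d+1})^{t+1}\to[0,1]$, $t\ge0$, be lower semicontinuous. There are estimates $m_n(X_0,Z_{-n}^{-1})$ such that, for every stationary and ergodic $\mathbb R^d\times\mathbb R$-valued sequence $Z_t=(X_t,Y_t)$,*

$$m_n\to V:=\operatorname*{ess\,sup}_\tau\ \mathbf E\{f_\tau(Z_0^\tau)\,|\,X_{-\infty}^0,Y_{-\infty}^{-1}\}\quad\text{a.s.}$$

*Here $\tau$ ranges over the finite nonnegative stopping times of the filtration $\sigma(Z_{-\infty}^t)$.*

**Proof.** Pass to digits, with $\mathcal O=\sigma(X_0,Z_{-\infty}^{-1})$. Extend each $f_t$ by zero to the boundary of the cube. It then becomes a lower semicontinuous function on $\Omega$.

Let $\varphi:\Omega\to[0,1]$ be simple. For every rule $g$,

$$\|g-\mathbf E_Q\{\varphi|\mathcal O\}\|_Q^2=\|g-\varphi\|_Q^2-\inf_j\|e_j-\varphi\|_Q^2$$

is Borel in $Q$. So (3) yields a target $m_\varphi$ which is a version of $\mathbf E_Q\{\varphi|\mathcal O\}$ for every $Q\in\mathcal E$. By the ergodic decomposition, $\mathbf E_P\{1_Bm_\varphi\}=\mathbf E_P\{1_B\varphi\}$ for all $P\in\mathcal S$ and observable $B$.

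Let $\varphi_1,\varphi_2,\dots$ be the rational-valued simple functions such that $0\le\varphi_j\le f_\tau$ for some stopping time $\tau$ which is a simple function. Put $h=\sup_jm_{\varphi_j}$. Then $h\le V$ a.s.

Conversely, any finite stopping time $\tau$ agrees with a simple one, $\tau'$, outside an event of arbitrarily small probability. To see this, choose a large $L$ and approximate $\{\tau=t\}$, $t<L$, by events depending on finitely many digits of $Z_{-\infty}^t$. Stop at the first of these events which occurs, or else at $L$. Since $f_{\tau'}$ is lower semicontinuous, it is an increasing limit of functions $\varphi_j$. Hence $h=V$ a.s.

Approximating $\mathcal O$-measurable partitions by observable ones gives

$$\mathbf E_P\{1_Bh\}=\sup\sum_{j=1}^l\mathbf E_P\{1_{B_j}\varphi_j\}\qquad(P\in\mathcal S),$$

where the supremum is over all $l$ and all partitions of $B$ into possibly empty observable sets $B_1,\dots,B_l$. Thus $h$ is a lower semicontinuous target, and Theorem 2(a) applies. □

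If $Y_0\in[0,1]$, the choice $f_0=Y_0$ and $f_t=0$ for $t\ge1$ gives the known strong consistency in static forecasting. The choice $f_t=1_{\{Y_0+\dots+Y_t<-x\}}$ gives the conditional probability of ruin over an infinite horizon.

The situation changes if only linear forecasts are admitted.

**Corollary 2.** *Let $A=\{-1,1\}$, and let $\ell_P$ be the projection of $Z_0$ onto the closed linear span of $Z_{-1},Z_{-2},\dots$ in $L_2(P)$. No sequence $m_n(Z_{-n}^n)$ converges in probability to $\ell_P$ for all $P\in\mathcal E$. The same holds for the prediction error $\sigma^2(P)=\|Z_0-\ell_P\|_P^2$.*

**Proof.** Suppose that $\ell_P$ can be estimated. Let $\tilde\ell_P$ be its truncation to $[-1,1]$. Then $m_P=(1+\tilde\ell_P)/2$ can be estimated in mean square, so it is represented by a target $m$. By Theorem 1,

$$F(P)=\mathbf E_P\{(2m-1)^2\}$$

is of the first Baire class on $\mathcal S$.

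Let $C$ be the nonempty closed set of all $P\in\mathcal S$ which are invariant under $Z\mapsto-Z$ and satisfy $\mathbf E_P\{Z_0Z_t\}=0$ for $t\ne0$. Fix $P\in C$ and $N\in\mathbb N$. We form two stationary processes by concatenating blocks of length $N$ and applying an independent shift, uniform on $\{0,\dots,N-1\}$.

For $P_N'$, the blocks are independent copies of $Z_1^N$. This distribution is ergodic and belongs to $C$. Its best linear forecast is zero, so $F(P_N')=0$.

For $P_N''$, let $w$ be a single copy of $Z_1^N$, and let $x$ and $\alpha$ be uniform on $[0,1]$, all three independent. The $j$-th block is $s_jw$, where

$$s_j=\operatorname{sign}\cos(2\pi(x+j\alpha)).$$

The $s_j$ are pairwise independent symmetric signs, so $P_N''\in C$. Given $w$ and an irrational $\alpha$, the process is stationary and ergodic. Its covariances at the lags $jN$ are those of $(s_j)$ given $\alpha$, which has a discrete spectral measure. Hence its own spectral measure is discrete. By the Szegő–Kolmogorov formula (cf. Doob (1953), Chapter XII), its best linear forecast equals $Z_0$. Therefore $F(P_N'')=1$.

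In both constructions every block is distributed as $Z_1^N$, so $P_N'\to P$ and $P_N''\to P$. Thus the restriction of $F$ to $C$ has no point of continuity, a contradiction. Finally, $\int\sigma^2dW_Q$ equals $1$ at $Q=P_N'$ and $0$ at $Q=P_N''$, so the second assertion follows from Theorem 3(a). □

The remaining applications concern parameters. A test between disjoint sets $H_0,H_1\subseteq\mathcal E$ is a $\{0,1\}$-valued estimate of $1_{H_1}$ on $H_0\cup H_1$.

**Corollary 3.** *Let $A$ be finite and let $H_0,H_1\subseteq\mathcal E$ be disjoint.*

*(a) If $H_0\cup H_1=\mathcal E$, a weakly consistent test exists if and only if $H_1$ is Borel and $P\mapsto W_P(H_1)$ is of the first Baire class on $\mathcal S$.*

*(b) A strongly consistent test exists if and only if there are convex upper semicontinuous $U_0,U_1:\mathcal S\to[0,1]$ with $U_0>U_1$ on $H_0$ and $U_1>U_0$ on $H_1$.*

**Proof.** Part (a) follows from Theorem 3(a) by rounding the estimate. For sufficiency in (b), compare the estimates of $U_0$ and $U_1$ from Theorem 3(b). For necessity, apply Theorem 3(c) to $1_{H_1}$ and put $U_1=\sum_k2^{-k}u_k$ and $U_0=\sum_k2^{-k}(1-v_k)$. Then $U_i$ is positive on $H_i$ and vanishes on $H_{1-i}$. □

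Ornstein's distance $\bar d(P,Q)$ is the minimum of $\mathbf P\{Z_0\ne Z_0'\}$ over all stationary couplings $(Z,Z')$ of $P$ and $Q$. It is a metric on $\mathcal S$ (cf. Shields (1996), Section I.9).

**Corollary 4.** *Let $A$ be finite and $\emptyset\neq\mathcal C\subseteq\mathcal E$. There are $\mathcal S$-valued functions $\hat P_n(Z_{-n}^{-1})$ with $\bar d(\hat P_n,P)\to0$ $P$-a.s. for all $P\in\mathcal C$ if and only if $\mathcal C$ is separable with respect to $\bar d$.*

**Proof.** The $\hat P_n$ take only countably many values, which proves necessity.

Fix $Q\in\mathcal E$. The function $\bar d(\cdot,Q)$ is lower semicontinuous, because weak limits of stationary couplings are stationary couplings. It is also concave. Indeed, let $P=tP_1+(1-t)P_2$ with $0<t<1$, and multiply an optimal coupling of $P$ and $Q$ by the shift invariant density $(dP_i/dP)(Z)$. The resulting stationary distribution has first marginal $P_i$. Its second marginal is absolutely continuous with respect to the ergodic $Q$, and hence equals $Q$. Thus $\bar d(P,Q)\ge t\bar d(P_1,Q)+(1-t)\bar d(P_2,Q)$.

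Let $(Q_k)$ be $\bar d$-dense in $\mathcal C$. Theorem 3(b) gives estimates $d_{k,n}\to\bar d(P,Q_k)$ a.s. Put $\hat P_n=Q_{l_n}$, where $l_n$ minimizes

$$D_n(l)=\sum_{k=1}^\infty2^{-k}|d_{k,n}-\bar d(Q_l,Q_k)|$$

over $l\le n$. For $P\in\mathcal C$ we have $\lim_nD_n(l)\le\bar d(P,Q_l)$ for all $l$ a.s., and so $D_n(l_n)\to0$. Consequently $\bar d(\hat P_n,Q_k)\to\bar d(P,Q_k)$ for every $k$, and

$$\limsup_{n\to\infty}\bar d(\hat P_n,P)\le2\inf_k\bar d(P,Q_k)=0\quad\text{a.s.}\qquad\square$$

For example, the $A$-valued stationary codings of any fixed real-valued ergodic process form a separable class. If this process consists of independent uniform variables, they are the B-processes treated by Ornstein and Weiss (1990).

Finally, in a closed model, hiding part of the data does no harm as long as the parameter stays identifiable.

**Corollary 5.** *Let $Z_t=(U_t,V_t)$ be finite-valued, and let $\mathcal K$ be a closed model. Assume that $J:\mathcal K\cap\mathcal E\to[0,1]$ depends only on the distribution of $(V_t)$. If $J$ has a weakly (strongly) consistent estimate based on $Z_{-n}^{-1}$, then it has one based on $V_{-n}^{-1}$.*

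**Proof.** For $P\in\mathcal K$ let $\pi P$ be the distribution of $(V_t)$. The map $\pi$ is continuous and affine, and it preserves ergodicity. Hence $W_{\pi P}$ is the image of $W_P$ under $\pi$, and $\mathcal K'=\pi\mathcal K$ is a closed model. If $Q=\pi P$ is ergodic, then $W_P$ is concentrated on $\pi^{-1}(Q)$. So $J=J'\circ\pi$ defines $J'$ at all ergodic elements of $\mathcal K'$.

In the weak case put $\bar J(P)=\int J\,dW_P$. For open $G\subseteq\mathbb R$, the set $\pi\{\bar J\in G\}$ is a countable union of compact sets by Theorem 3(a). Its ergodic elements form the set $\{J'\in G\}$, so $J'$ is Borel. It follows that $\bar J(P)=\int J'dW_{\pi P}$, and therefore

$$\Big\{Q\in\mathcal K':\int J'dW_Q\in G\Big\}=\pi\{\bar J\in G\}.$$

The same argument applies to $J^2$. Now use Theorem 3(a) on $\mathcal K'$.

In the strong case take $u_k$ from Theorem 3(c), and define the upper semicontinuous function

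$$u_k'(Q)=\max\{u_k(P):P\in\mathcal K,\ \pi P=Q\}.$$

If $\pi P=Q=tQ_1+(1-t)Q_2$ with $0<t<1$, let $P_i$ have density $(dQ_i/dQ)(V)$ with respect to $P$. Then $P_i$ is stationary, $\pi P_i=Q_i$ and $P=tP_1+(1-t)P_2$. In particular $W_{P_i}(\mathcal K)=1$, so $P_i\in\mathcal K$. This shows that $u_k'$ is convex.

For ergodic $Q=\pi P$, inequality (9) below, applied to $1-u_k$, gives $u_k(P)\le\int u_k\,dW_P\le J'(Q)$. Choosing $P$ ergodic, we conclude that $\sup_ku_k'(Q)=J'(Q)$. Treat $1-v_k$ in the same way and use Theorem 3(c) on $\mathcal K'$. □

An example of such a model is an arbitrary stationary source $(U_t)$ together with its output $(V_t)$ from a known memoryless channel.

## 4 Proofs of the theorems

We use the following form of the minimax theorem of Fan (1953). Let $\Lambda$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal G$ be a convex set. If $F:\Lambda\times\mathcal G\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\inf_g\max_\lambda F=\max_\lambda\inf_gF$.

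**Lemma 1.** *Let $m$ be a target and let $C_1,\dots,C_N\subseteq\mathcal S$ be closed. For $P\in C_i$ and rules $g$, let $\Phi_i(P,g)$ be bounded, upper semicontinuous in $P$ and convex in $g$, with*

$$\Phi_i(P,g)\le2\,\mathbf E_P\{|g-m|\}.\tag{8}$$

*Then for every $\varepsilon>0$ there is a rule $g$ such that $\Phi_i(P,g)\le\varepsilon$ for all $P\in C_i$ and $i\le N$.*

**Proof.** We may assume that the $C_i$ are nonempty. Let $\Lambda$ be the set of probability measures on the compact space $\{(i,P):i\le N,\ P\in C_i\}$, and put

$$F(\lambda,g)=\int\Phi_i(P,g)\,\lambda(d(i,P)).$$

This function satisfies the assumptions of the minimax theorem. Fix $\lambda$ and let $Q=\int P\,d\lambda$. By (8), $F(\lambda,g)\le2\mathbf E_Q\{|g-m|\}$, and the infimum of the right-hand side over all rules is zero. Hence $\inf_g\max_\lambda F(\lambda,g)\le0$. Taking point masses for $\lambda$ gives the assertion. □

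**Proof of Theorem 1.** *In the first step of the proof* we show that rules satisfying (4) exist, and that

$$\limsup_{n\to\infty}\|\bar m_n-m\|_P^2\le4s_i\quad\text{whenever }P\in C_i.$$

Put $\Phi_i(P,g)=\|g-f_i\|_P^2-s_i$. This is continuous in $P$ and convex in $g$. All functions take values in $[0,1]$, so for $P\in C_i$

$$\Phi_i(P,g)\le\mathbf E_P\{|g-f_i|^2-|m-f_i|^2\}\le2\,\mathbf E_P\{|g-m|\}.$$

Lemma 1 yields $\bar m_n$. For $n\ge i$ and $P\in C_i$, the triangle inequality gives $\|\bar m_n-m\|_P\le\sqrt{s_i+1/n}+\sqrt{s_i}$.

*In the second step of the proof* we show the upper bound $4r(m)$. Fix $s>r(m)$. Call a subset of $\mathcal K$ *good* if it is covered by countably many sets $C$ which occur in experts $(f,C,s)$. Let $G$ be the union of all good relatively open subsets of $\mathcal K$. Since $\mathcal K$ has a countable base, $G$ is good.

Suppose that $C=\mathcal K\setminus G$ is nonempty. By Definition 2 there are an open set $U$ meeting $C$ and a simple $f$ with $\|f-m\|_P^2\le s$ on $C\cap U$. The set $C\cap U$ is a countable union of closed sets, and hence good. So $U\cap\mathcal K\subseteq G\cup(C\cap U)$ is good as well. It is then contained in $G$, a contradiction.

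Thus $\mathcal K$ is good. Collect the corresponding experts for all rational $s>r(m)$ in one sequence and apply the first step.

*In the third step of the proof* we show the lower bound. Assume that $\limsup_n\|m_n-m\|_P^2\le\rho$ for all $P\in\mathcal K\cap\mathcal E$. By the ergodic decomposition and Fatou's lemma for bounded functions, the same holds for all $P\in\mathcal K$. For $\rho'>\rho$, the closed sets

$$C_N=\{P\in\mathcal K:\|m_n-m_N\|_P\le2\sqrt{\rho'}\text{ for all }n\ge N\}$$

therefore cover $\mathcal K$. Letting $n\to\infty$ gives $\|m_N-m\|_P\le3\sqrt{\rho'}$ on $C_N$. By Baire's category theorem, every nonempty closed $C\subseteq\mathcal K$ has a nonempty relatively open subset contained in one $C_N$. Hence $r(m)\le9\rho'$, and we let $\rho'\downarrow\rho$.

*In the fourth step of the proof* we show the equivalences. By the second step, (c) implies (a). If (a) holds, then $\|m_n-m\|_P\to0$ for all $P\in\mathcal K$, as in the third step. The functions in (b) are then limits of the continuous functions $\mathbf E_P\{m_n^2\}$ and $\mathbf E_P\{1_Bm_n\}$.

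If (b) holds, then $P\mapsto\|e_j-m\|_P^2$ is of the first Baire class for each $j$. For $\varepsilon>0$, the sets $\{P\in\mathcal K:\|e_j-m\|_P^2<\varepsilon\}$, $j\in\mathbb N$, cover $\mathcal K$, and each is a countable union of closed sets. Baire's category theorem gives $r(m)\le\varepsilon$, which proves (c). □

**Proof of Theorem 2.** *In the first step of the proof* we show by induction that the rules $g_k$ exist. Apply Lemma 1 with target $h$, with $\varepsilon=2^{-k}$ and with all $C_i=\mathcal K$ to the finitely many functions

$$\mathbf E_P\{1_B(h-g)\},\qquad\mathbf E_P\{1_Bg\}-a_{B,k}(P)\qquad(B\in\mathcal B_{k-1})$$

and, if $k\ge2$,

$$\mathbf E_P\{1_B(g-g_{k-1})\}-2^{-k+1}\qquad(B\in\mathcal B_{k-2}).$$

They are affine in $g$. The first is upper semicontinuous in $P$ by Definition 1, and the others are continuous. Each is at most $\mathbf E_P\{|g-h|\}$; for the last one this follows from the left inequality in (5) for $g_{k-1}$. So (5) and (6) can be satisfied.

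*In the second step of the proof* we show (a). Fix $P\in\mathcal K$ and put $M_k=\mathbf E_P\{g_k|\mathcal B_{k-1}\}$. For $k\ge2$ let

$$\Delta_k=\mathbf E_P\{M_k|\mathcal B_{k-2}\}-M_{k-1}=\mathbf E_P\{g_k-g_{k-1}|\mathcal B_{k-2}\}.$$

Taking $B=\{\Delta_k>0\}$ in (6) gives $\mathbf E_P\{\Delta_k^+\}\le3\cdot2^{-k}$. Hence $\sum_k\Delta_k^+<\infty$ a.s., and

$$M_k-\sum_{j=2}^k\Delta_j^+$$

is an $L_1$-bounded supermartingale with respect to $(\mathcal B_{k-1})_k$. It follows that $M_k$ converges a.s. to an $\mathcal O$-measurable random variable $M$. For observable $B$, dominated convergence and (5) yield

$$\mathbf E_P\{1_BM\}=\lim_{k\to\infty}\mathbf E_P\{1_Bg_k\}=\mathbf E_P\{1_Bh\}.$$

Since $h$ is $\mathcal O$-measurable too, $M=h$ a.s.

Because $g_k$ is $\mathcal B_k$-measurable, the $g_k-M_k$ are bounded martingale differences. By the strong law of large numbers for such sequences,

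$$\hat h_n=\frac1n\sum_{k=1}^n(g_k-M_k)+\frac1n\sum_{k=1}^nM_k\to h\quad P\text{-a.s.}$$

*In the third step of the proof* we show sufficiency in (b). By (a) there are estimates $H_{k,n}\to h_k$ and $H_{k,n}'\to h_k'$ a.s. Set

$$m_n=\max_{k\le n}\ \min\{H_{k,n},H_{1,n}',\dots,H_{k,n}'\}.$$

Let $P\in\mathcal C$. For fixed $k$ the minimum converges a.s. to $h_k$, so $\liminf_nm_n\ge m_P$. Now fix $K$. The terms with $k\ge K$ are at most $H_{K,n}'$, and the finitely many others have limits $h_k\le h_K'$. Thus $\limsup_nm_n\le h_K'$ for every $K$, which proves (2).

*In the fourth step of the proof* we show necessity. Given an estimate satisfying (2), put

$$h_k=\inf_{n\ge k}m_n,\qquad h_k'=\sup_{n\ge k}m_n.$$

For observable $B$, the function $\mathbf E_P\{1_Bh_k\}=\inf_N\mathbf E_P\{1_B\min_{k\le n\le N}m_n\}$ is an infimum of continuous functions of $P$. So $h_k$ is an upper semicontinuous target, and in the same way $h_k'$ is a lower semicontinuous one. The required identities follow from (2). □

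**Proof of Theorem 3.** *In the first step of the proof* we show (a). If $J$ has a weakly consistent estimate, then $J(P)=\lim_n\mathbf E_P\{m_n\}$ is Borel. For Borel $J$, extended by zero outside $\mathcal C$, the function $m(\omega)=J(P_\omega)$ is a target. The two functions in (a) are $\mathbf E_P\{m\}$ and $\mathbf E_P\{m^2\}$, so necessity follows from Theorem 1.

Conversely, suppose that both are of the first Baire class. For rational $c\in[0,1]$ and $s>0$, the set $\{P\in\mathcal K:\|c-m\|_P^2<s\}$ is a countable union of closed sets. This gives countably many experts with constant $f$. Every $P\in\mathcal C$ belongs to such sets with arbitrarily small $s$. The first step of the proof of Theorem 1 now yields a weakly consistent estimate.

For (b) it suffices to consider a concave lower semicontinuous $v:\mathcal K\to[0,1]$. We will represent it on $\mathcal K\cap\mathcal E$ as the expectation of an increasing limit of simple functions. The construction is modelled on the theory of envelopes on simplices (cf. Alfsen (1971)).

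*In the second step of the proof* we show Jensen's inequality

$$\int v\,dW_P\le v(P)\qquad(P\in\mathcal K).\tag{9}$$

Choose a metric for $\mathcal K$ with convex balls. Partition $\mathcal K$ into finitely many Borel sets of diameter at most $1/n$, and move the $W_P$-mass of each set to its barycenter. This gives finitely supported measures $\lambda_n$ on $\mathcal K$ with barycenter $P$ which converge weakly to $W_P$. Lower semicontinuity and concavity imply $\int v\,dW_P\le\liminf_n\int v\,d\lambda_n\le v(P)$.

Let $\mathcal H$ be the set of simple functions $\varphi$ of $Z_{-\infty}^{-1}$ such that $\mathbf E_P\{\varphi\}<v(P)$ for all $P\in\mathcal K$. Write $A_N\varphi=\frac1N\sum_{t=0}^{N-1}\varphi\circ T^{-t}$.

*In the third step of the proof* we show

$$\sup_{\varphi\in\mathcal H}\mathbf E_Q\{\varphi\}=v(Q)\qquad(Q\in\mathcal K\cap\mathcal E).\tag{10}$$

Let $\varepsilon>0$. By lower semicontinuity and stationarity, there are $\delta>0$ and simple functions $f_1,\dots,f_l$ of $Z_{-\infty}^{-1}$ such that $v(P)>v(Q)-\varepsilon$ whenever

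$$D(P):=\sum_{i=1}^l|\mathbf E_P\{f_i\}-\mathbf E_Q\{f_i\}|<\delta.$$

Put

$$\varphi^{(N)}=v(Q)-\varepsilon-\frac1\delta\sum_{i=1}^l|A_Nf_i-\mathbf E_Q\{f_i\}|.$$

Then $\mathbf E_P\{\varphi^{(N)}\}\le v(Q)-\varepsilon-D(P)/\delta$. This is less than $v(P)$ if $D(P)<\delta$, and it is negative otherwise. So $\varphi^{(N)}\in\mathcal H$. By the ergodic theorem, $\mathbf E_Q\{\varphi^{(N)}\}\to v(Q)-\varepsilon$, which proves (10).

*In the fourth step of the proof* we show that for $\varphi,\psi\in\mathcal H$ there is $\psi'\in\mathcal H$ with

$$\psi'\ge\psi\text{ on }\Omega\qquad\text{and}\qquad\mathbf E_P\{\psi'\}\ge\mathbf E_P\{\varphi\}\text{ for all }P\in\mathcal K.$$

Each of the functions $\chi_l=\psi+(A_{2^l}(\varphi-\psi))^+$ satisfies these two inequalities. By convexity of the positive part and stationarity, $\mathbf E_P\{\chi_l\}$ is nonincreasing in $l$. By the ergodic theorem, the ergodic decomposition and (9),

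$$\lim_{l\to\infty}\mathbf E_P\{\chi_l\}=\int\max\{\mathbf E_Q\{\varphi\},\mathbf E_Q\{\psi\}\}\,W_P(dQ)<\int v\,dW_P\le v(P).$$

Hence the relatively open sets $\{P\in\mathcal K:\mathbf E_P\{\chi_l\}<v(P)\}$ increase to $\mathcal K$. By compactness one of them equals $\mathcal K$, and we take $\psi'=\chi_l$ for this $l$.

*In the fifth step of the proof* we show (b). Choose a sequence $(\varphi_k)$ which is dense in $\mathcal H$ in the supremum norm. The fourth step gives $\psi_1\le\psi_2\le\dots$ in $\mathcal H$ with $\mathbf E_P\{\psi_k\}\ge\mathbf E_P\{\varphi_k\}$ on $\mathcal K$. Let $\psi_\infty=\lim_k\psi_k$.

For $Q\in\mathcal K\cap\mathcal E$, monotone convergence and (10) show that $\psi_\infty$ is integrable with $\mathbf E_Q\{\psi_\infty\}=v(Q)$. For $n\ge k$,

$$A_n\psi_k\le A_n\psi_n\le A_n\psi_\infty.$$

Apply the ergodic theorem to the outer terms and let $k\to\infty$. This gives $A_n\psi_n\to v(Q)$ $Q$-a.s. After truncation to $[0,1]$, the $A_n\psi_n$ are rules.

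*In the sixth step of the proof* we show (c). For sufficiency, estimate each $u_k$ and $v_k$ by (b), and combine these estimates as in the third step of the proof of Theorem 2. For necessity, let $m_n\to J(P)$ $P$-a.s. for all $P\in\mathcal C$, and put

$$u_k(P)=\mathbf E_P\Big\{\inf_{n\ge k}m_n\Big\},\qquad v_k(P)=\mathbf E_P\Big\{\sup_{n\ge k}m_n\Big\}.$$

These functions are affine. By the fourth step of the proof of Theorem 2, they are upper and lower semicontinuous, respectively. Dominated convergence gives $u_k\uparrow J$ and $v_k\downarrow J$ on $\mathcal C$. □
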